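# The Vulnerability Spectrum of the Most Robust Networks of Large Average Degree

Claude

*Autonomous unpublished manuscript*

*Abstract*—A β-vertex disruptor is a set of nodes whose failure leaves at most a fraction β of all node pairs connected. Existing assessment methods compute the smallest disruptor of a given network. We ask how large it can be over all networks with $n$ nodes and average degree at most $d$.

In this paper, we answer this question for $d\to\infty$ and $\beta=d^{-b+o(1)}$. For each fixed $b>2$, provided $\beta dn\to\infty$, an optimal attack on the most robust network spares
$$\Big(\min_{r\in\mathbb Z,\ r>s}\frac{r^2}{r-s}+o(1)\Big)\frac nd\ \text{ nodes},\qquad s=\frac{b-1}{b-2}.$$
The bound is attained by networks in which each node is attached to $r$ random buses, and the best $r$ changes infinitely often as $b$ decreases to 2. We also give the asymptotic answer for $b<2$ and, when $\beta dn\ge\ln^3 d$, the order of magnitude for $b=2$. The main step is an asymptotically sharp Turán-type theorem for induced subgraphs with small components.

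## I. INTRODUCTION

A vulnerability assessment reports how many nodes an adversary must destroy to disrupt a network. To judge that number, a designer needs to know what the best network with the same number of links would achieve.

Dinh *et al.* [1] measured vulnerability by the size of a minimum β-vertex disruptor. Dinh and Thai [2] computed it by branch-and-cut, and pointed out that varying β yields a whole vulnerability spectrum. In their experiments, random graphs were much more robust than power-law graphs and a highly clustered power grid. This raises the question of which spectrum is the best possible, and which networks attain it.

The closest earlier work concerns *fragmentability*, where the degree is fixed and the residual components have bounded size. Edwards and Farr [3], [4] showed that an attack can then spare nearly $3n/(d+1)$ nodes, and later improved this bound [5]. Haxell, Pikhurko and Thomason [6] gave, for even $d$, networks in which only about $4n/(d+2)$ nodes can be spared. The underlying example, the line graph of a regular graph of large girth, also appears in [7]. Janson and Thomason [8] showed that in sparse random graphs the permitted component size hardly matters, as long as it is large and $o(n)$. To our knowledge, the dependence of the extremal value on β has not been determined.

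In this paper, we find that dependence for large $d$, unit node costs and $\beta=d^{-b+o(1)}$. For $b<2$, a short argument shows that random graphs are asymptotically optimal. Our main result covers every $b>2$, assuming $\beta dn\to\infty$. It gives the exact leading constant in the number of spared nodes, as a function of $b$ with infinitely many pieces. The optimum is attained by highly clustered networks, in which each neighborhood is a union of boundedly many cliques. By contrast, Shearer's theorem [9] lets an attack on any triangle-free network spare $(1-o(1))n\ln d/d$ nodes.

The difficult part is to attack an *arbitrary* network as well as one can attack the extremal one. We use two tools. The first is a version, with unequal vertex costs and a less precise size bound, of the theorem of Janzer, Sudakov and Tomon [10] on small dense subgraphs. We prove it directly; the alternation of steps in the proof follows the caterpillars of [11] and the balanced trees of [12]. The second is an exchange argument under a Gibbs distribution. It uses a quadratic form in the manner of Motzkin and Straus [13], and is related to the use of the hard-core model in [14]. The proofs do not rely on the results of these papers.

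**Organization.** Section II gives the definitions and states the results. Section III proves that the attack exists. Section IV constructs the matching networks and completes the proofs. Section V concludes.

## II. PRELIMINARIES

A network is a simple graph $G=(V,E)$ on $n$ nodes. We write $e(A)$ for the number of edges inside $A$, $\deg_X(v)$ for the number of neighbors of $v$ in $X$, and $N_X(C)$ for the set of nodes of $X$ with a neighbor in $C$. Throughout, $d\le n$ and $\ell=\ln d$.

A set $S\subseteq V$ is a *β-vertex disruptor* if at most $\beta\binom n2$ pairs are connected in $G-S$. Let $\mathrm{OPT}_\beta(G)$ be the minimum size of such a set, and define
$$R(n,d,\beta)=\min\{\,n-\mathrm{OPT}_\beta(G):\ |V|=n,\ |E|\le dn/2\,\}.$$
Thus the most robust network forces the adversary to destroy exactly $n-R(n,d,\beta)$ nodes.

A set $F$ is *$k$-fragmented* if every component of $G[F]$ has at most $k$ nodes. Let $f_k(G)$ be the largest size of such a set. For $s>1$, with $r$ ranging over integers, put
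$$\Phi(s)=\min_{r>s}\frac{r^2}{r-s},\qquad \psi(s)=\frac1{\Phi(s)}=\max_{r\ge1}\frac{r-s}{r^2}.$$
Both functions are continuous.

Asymptotic statements concern sequences of instances and hold for all sufficiently late terms. To prove one, we may assume that it fails for every term and pass to subsequences. A statement valid for all sequences holds uniformly over instances that satisfy its hypotheses with common error terms.

*Theorem 1:* Fix $b\ge0$. Let $d\to\infty$ and $\beta=d^{-b+o(1)}\le1$.

1) If $b>2$ and $\beta dn\to\infty$, then
$$R(n,d,\beta)=\Big(\Phi\Big(\frac{b-1}{b-2}\Big)+o(1)\Big)\frac nd .$$
2) If $b<2$, then $R(n,d,\beta)=(1+o(1))\sqrt\beta\,n$.
3) If $b=2$ and $\beta dn\ge\ell^3$, then, with $q=2+\ell^2/(\beta d^2)$,
$$R(n,d,\beta)=\Theta\Big(\sqrt\beta\,n+\frac{\ell}{\ln q}\cdot\frac nd\Big).$$

Comparing consecutive values of $r$ shows that $r$ attains $\Phi(s)$ exactly when $\frac{r(r-1)}{2r-1}\le s\le\frac{r(r+1)}{2r+1}$. Table I lists the first pieces.

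| Range of $b$ | Best $r$ | Limit of $R\cdot d/n$ |
|---|---|---|
| $b\ge7$ | 2 | $4(b-2)/(b-3)$ |
| $17/5\le b\le7$ | 3 | $9(b-2)/(2b-5)$ |
| $31/11\le b\le17/5$ | 4 | $16(b-2)/(3b-7)$ |
| $49/19\le b\le31/11$ | 5 | $25(b-2)/(4b-9)$ |

TABLE I: The extremal spectrum in Theorem 1, part 1

Part 1 is derived from the following theorem.

*Theorem 2:* Fix $s>1$, and suppose that
$$d\to\infty,\qquad k\to\infty,\qquad L:=\frac n{dk}=d^{1/(s-1)+o(1)}.\tag{1}$$
Then the minimum of $f_k(G)$ over graphs with $n$ nodes and average degree at most $d$ is $(\Phi(s)+o(1))\,n/d$.

Since $k$ may grow arbitrarily slowly, this also covers bounded components at polynomial densities.

*Corollary 1:* For every $0<\delta<1$ and $\varepsilon>0$ there is a constant $k$ such that, for large $n$, every graph with $n$ nodes and average degree at most $n^\delta$ has
$$f_k(G)\ge\big(\Phi(1/(1-\delta))-\varepsilon\big)n^{1-\delta}.$$
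The constant $\Phi(1/(1-\delta))$ is best possible.

## III. AN ATTACK ON EVERY NETWORK

We prove the lower bound in Theorem 2 by showing the following.

- A bipartite multigraph with many edges has a small subgraph of low vertex cost per edge (Proposition 1).
- Among many nodes attached to a bounded-degree set, some cluster of at most $k$ nodes has a joint neighborhood spanning few edges (Propositions 2 and 3).
- Exchanging such neighborhoods for their clusters forces a large $k$-fragmented set to exist (Proposition 4).

### A. Small Dense Subgraphs

Fix $0<\sigma<1$. Put $\tau=1-\sigma$ and $t=\lceil1/\tau\rceil$, so that $t\ge2$ and $(t-1)\tau<1\le t\tau$. For $c_1\ge c_2\ge0$ define
$$\lambda_\sigma(c_1,c_2)=\min\Big\{\frac{c_2}{t-1},\ \frac{c_2}t+\Big(\tau-\frac1t\Big)c_1\Big\}.$$

*Proposition 1:* Fix $c_1\ge c_2>0$ and $\lambda>\lambda_\sigma(c_1,c_2)$. Let $k\to\infty$ and $L=N/k\to\infty$. Let $H$ be a bipartite multigraph with parts $V_1,V_2$ of size at most $N$ and with $M\ge NL^\sigma$ edges. Give each vertex of $V_i$ cost $c_i$. Then some set $A$ of at most $k$ vertices has total cost $c(A)<\lambda e(A)$.

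*Proof:* For a spanning subgraph $H'$, write $\varphi_{H'}(A)=c(A)-\lambda e_{H'}(A)$. Suppose that the claim fails. Then, for every $H'$,
$$\varphi_{H'}(A)\ge0\quad\text{whenever }|A|\le k.\tag{2}$$

*Regularization.* Let $\Delta=\lceil M/N\rceil$. Split each vertex $v$ into $\lceil\deg(v)/\Delta\rceil$ vertices of the same cost and of degree at most $\Delta$. This gives at most $4N$ vertices. It preserves (2), since merging copies neither raises the cost nor loses edges. Now repeatedly delete vertices of degree below $M/(8N)$. At least half of the edges remain. Hence we may assume that all degrees are $\Theta(\Delta)$ and both parts have size $\Theta(N)$.

Call a spanning subgraph *thick* if its minimum degree is $\Omega(\Delta)$. A thick subgraph is the edge-disjoint union of two thick subgraphs. To see this, remove cycles and then maximal paths, and color each alternately. The two color counts at any vertex differ by at most one.

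Let $h=\lfloor k/\ln\min(k,L)\rfloor$. Then
$$h\to\infty,\qquad h=o(k),\qquad k/h=L^{o(1)}.\tag{3}$$

Call a triple of constants $(i,\theta,\omega)$ *attainable* if the following holds for every thick $H'$ and some constant $K$. There are at most $L^{\omega+o(1)}$ disjoint subsets of $V_i$, called classes, covering all but $o(N)$ vertices of $V_i$. Moreover, every subset $S$ of a class lies in a set $A$ with
$$|A|\le K(|S|+h),\qquad \varphi_{H'}(A)\le\theta|S|+Kh .$$

We establish four rules.

*(R1) The triple $(1,0,1)$ is attainable.* Partition $V_1$ into $L^{1+o(1)}$ classes of size at most $h$, and take $A=S$.

*(R2) If $(i,\theta,\omega)$ and $(i,\theta',\omega')$ are attainable, so is $(i,\theta+\theta'-c_i,\omega+\omega')$.* Split $H'$ into thick $H_1,H_2$, use one triple in each, and intersect the classes. For $S$ in an intersection, let $A$ be the union of the two sets supplied. Both contain $S$, so the union saves at least $c_i|S|$ in cost. No edge is counted twice.

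*(R3) If $(i,\theta,\omega)$ is attainable, $0\le\theta<\lambda$ and $\omega\le1$, then $(j,\theta+c_j-\lambda,\omega-\sigma)$ is attainable, where $j=3-i$.*

Split $H'$ into thick $H_1,H_2$, and take the classes in $V_i$ given by $H_1$. Let $E'$ be a set of $H_2$-edges whose ends in $V_i$ lie in one class, and let $S$ be their set of ends in $V_j$. Apply the definition to the at most $|E'|$ ends in $V_i$, and add $S$. Since $\theta\ge0$, we obtain $A\supseteq S$ with
$$|A|=O(|E'|+h),\qquad\varphi_{H'}(A)\le(\theta-\lambda)|E'|+c_j|S|+Kh.\tag{4}$$

A *bundle* is the set of $H_2$-edges between one class and one vertex of $V_j$. It is *large* if it has at least $J=2c_j/(\lambda-\theta)$ edges. Fix an integer $K'>2(K+c_j)/(\lambda-\theta)$.

The large bundles of any one class contain fewer than $K'h$ edges in total. Otherwise, take whole large bundles and part of one more, to get $|E'|=K'h$ and $|S|\le K'h/J+1$. Then (4) gives $|A|=O(h)\le k$ and
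$$\varphi_{H'}(A)\le-(\lambda-\theta)K'h/2+c_j+Kh<0,$$
contrary to (2).

Thus all large bundles together contain at most $hL^{1+o(1)}=o(N\Delta)$ edges. Only $o(N\Delta)$ edges meet uncovered vertices of $V_i$. Hence all but $o(N)$ vertices of $V_j$ have $\Omega(\Delta)$ edges in bundles that are not large. Each such vertex is adjacent in $H_2$ to $\Omega(\Delta)$ classes.

Keep each class independently with probability $(\ln\Delta)/\Delta$. In expectation, at most $L^{\omega-\sigma+o(1)}$ classes are kept, and $o(N)$ vertices of $V_j$ are adjacent to none of them. By Markov's inequality, some outcome meets both bounds within a factor of 3. Assign each of the other vertices of $V_j$ to one adjacent kept class. Vertices with the same assignment form a new class. For a subset $S$ of a new class, choose one edge from each vertex to its assigned class. Then (4), with $|E'|=|S|$, proves the rule.

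*(R4) No attainable triple has $\omega<0$, and none has both $\theta<0$ and $\omega<1$.* In the first case there would be no classes. In the second, some class has at least $k$ vertices. A subset whose size is a large constant multiple of $h$ then violates (2).

*Applying the rules.* By (R1) and (R3), the triple $(2,c_2-\lambda,\tau)$ is attainable. Combining with it by (R2) allows the step
$$(2,\theta,\omega)\longrightarrow(2,\theta-\lambda,\omega+\tau).\tag{5}$$
So $(2,c_2-(t-1)\lambda,(t-1)\tau)$ is attainable, and (R4) gives $\lambda\le c_2/(t-1)$. Hence $\lambda$ exceeds the second term in the definition of $\lambda_\sigma$. With $g=t\lambda-c_2$ and $p=t\tau-1$, these two facts give
$$0\le pc_1<g\le\lambda\le c_1 .$$

Let $(1,\theta,\omega)$ be attainable, with $\theta\ge0$ and $\omega\le1$. If $\theta<g$, apply (R3) and then apply (5) $t-2$ times. This yields $(2,\theta+\lambda-g,\omega-1+(t-1)\tau)$, which satisfies the hypotheses of (R3). One more application gives
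$$(1,\ \theta+c_1-g,\ \omega+p-1).$$
In particular, starting from $(1,0,1)$, we find that $(1,c_1-g,p)$ is attainable. If instead $\theta\ge g$, combine with this last triple by (R2) to get
$$(1,\ \theta-g,\ \omega+p).$$

In both cases $\theta$ stays nonnegative and $\omega+\theta/c_1$ decreases by the positive constant $g/c_1-p$. Starting from $(1,0,1)$, we therefore keep $\omega\le1$ and reach $\omega<0$ in a bounded number of steps. This contradicts (R4). ■

### B. Cheap Clusters

The next inequality is where the function $\Phi$ arises.

*Proposition 2:* Let $s=a+\sigma$, with an integer $a\ge1$ and $0<\sigma<1$. For any finite sequence $x_1\ge x_2\ge\dots\ge0$ with sum at most 1, padded with zeros as needed,
$$\lambda_\sigma(x_a^2,x_{a+1}^2)+\sum_{i\ge a+2}x_i^2\le\psi(s).$$

*Proof:* By homogeneity, assume that the sum is 1. Such sequences form a simplex whose vertex $u_r$ has $r$ entries equal to $1/r$.

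Put $\rho=\sqrt{(t-1)(t\tau-1)}\in[0,1)$. The two terms defining $\lambda_\sigma(x_a^2,x_{a+1}^2)$ differ by $(x_{a+1}^2-\rho^2x_a^2)/(t(t-1))$. Hence the left side is convex on each of the two polytopes cut out by the hyperplane $x_{a+1}=\rho x_a$. It suffices to check their vertices.

At $u_r$ the value is 0 for $r\le a$, and $(r-s)/r^2$ for $r>a$. Further vertices occur only if $\rho>0$. They lie on the edges from $u_a$ to $u_r$, where $r=a+m$ and $m\ge1$. Such a vertex is proportional to $a$ ones followed by $m$ copies of $\rho$. Its value is
$$\frac{w\rho^2}{(a+m\rho)^2},\qquad\text{where } w=m-1+\frac1{t-1}.$$
We have $t(t-1)w\ge2m\ge m+1\ge r/a$. Therefore
$$r-s=w-\frac{1-\rho^2}{t(t-1)}\ \ge\ w\,\frac{m+a\rho^2}{r}\ \ge\ w\Big(\frac{r}{m+a/\rho}\Big)^2 .$$
The last step compares the quadratic and harmonic means of $m$ ones and $a$ copies of $\rho$. So the value at this vertex is also at most $(r-s)/r^2$. ■

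*Proposition 3:* Assume (1), fix $\lambda_0>\psi(s)$, and let $1\le T=o(\sqrt\ell)$. Let $X,W\subseteq V$ be disjoint, with $|X|\le nd^{-1+o(1)}$ and $|W|\ge nd^{-o(1)}$. Suppose that each node of $X\cup W$ has at most $T$ neighbors in $X$. Then some $C\subseteq W$ satisfies
$$k/2\le|C|\le k,\qquad 2e(N_X(C))\le\lambda_0T^2|C| .$$

*Proof:* Choose a noninteger $s'=a+\sigma\in(1,s)$, with $a=\lfloor s'\rfloor$, such that $2\varepsilon:=\lambda_0-\psi(s')>0$. By (1), $n=kL^{s+o(1)}$, and factors $d^{o(1)}$ and $L^{o(1)}$ are interchangeable.

Choose $Y\subseteq X$ uniformly at random, and call the components of $G[Y]$ *blocks*. For $y\in W$, the set $N_X(y)$ is a union of blocks whenever it lies in $Y$ and its other neighbors do not. This has probability at least $2^{-T-T^2}=d^{-o(1)}$. Fix $Y$ for which it holds for $nd^{-o(1)}$ nodes, and discard the rest of $W$.

List the blocks of $N_X(y)$ as $B_1(y),B_2(y),\dots$ in nonincreasing order of size, padding with an empty block. There are $2^{O(T)}$ possible size sequences. After losing another factor $d^{o(1)}$, we may assume that $x_i=|B_i(y)|/T$ does not depend on $y$.

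Pass to a subsequence on which $x_a$ and $x_{a+1}$ converge. By continuity and Proposition 2, there are constants $c_1\ge c_2>0$ and $\lambda>\lambda_\sigma(c_1,c_2)$ such that eventually
$$x_a^2\le c_1,\qquad x_{a+1}^2\le c_2,\qquad\lambda+\sum_{i\ge a+2}x_i^2\le\lambda_0-\varepsilon .\tag{6}$$

Let $N=kL^{1+o(1)}$ be an upper bound on the number of blocks, and take $h$ as in (3). Divide the blocks into at most $L^{1+o(1)}$ groups of size at most $h$. By the pigeonhole principle, there is $W'\subseteq W$ with
$$|W'|\ge kL^{s-a+1-o(1)}$$
such that, for each $i<a$, all the blocks $B_i(y)$ with $y\in W'$ lie in one group.

Form a bipartite multigraph on two copies of the set of blocks. Each $y\in W'$ gives an edge from $B_a(y)$ in the first copy to $B_{a+1}(y)$ in the second. Since $s>s'$, this graph has at least $N(N/h)^\sigma$ edges even after any $k$ edges are deleted.

Proposition 1, with size bound $h$, gives a set $A$ with $|A|\le h$ and $c(A)<\lambda e(A)$. Take $\lfloor c(A)/\lambda\rfloor+1=O(h)$ of its edges. Their endpoints cost less than $\lambda$ per edge. Delete these edges and repeat until at least $k/2$ have been taken. The corresponding nodes form a set $C$ with $k/2\le|C|\le k/2+O(h)\le k$.

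Distinct blocks are nonadjacent. Hence $2e(N_X(C))$ is at most the sum of the squared sizes of the distinct blocks used. This is at most
$$T^2\Big((a-1)h+\lambda|C|+|C|\sum_{i\ge a+2}x_i^2\Big).$$
Since $h=o(|C|)$, the claim follows from (6). ■

### C. The Exchange Argument

We consider a fragmented set $F$ together with a *reserve* $X$ that has no edge to $F$. A Gibbs distribution rewards both sets. If $F$ can never be large, then $X$ must usually be large. Proposition 3 then provides an exchange so profitable that the distribution could not have favored such pairs.

*Proposition 4:* Under (1), every graph with $n$ nodes and at most $dn/2$ edges has $f_k(G)\ge(\Phi(s)-o(1))n/d$.

*Proof:* Suppose that $f_k(G)\le\gamma n/d$ for a constant $0<\gamma<\Phi(s)$. Fix constants with
$$\psi(s)<\lambda_0<\mu<1/\gamma,\qquad \varepsilon=(\mu-\lambda_0)/4 .$$
Independent sets are $k$-fragmented. By greedy coloring, a set inducing maximum degree at most $j$ has at most $(j+1)\gamma n/d$ nodes.

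Let $V'$ be the set of nodes of degree at most $\ell d$, so $|V'|\ge(1-1/\ell)n$. A *configuration* is a pair $(F,X)$ of disjoint subsets of $V'$, with no edge between them, such that $F$ is $k$-fragmented. Let $\Gamma=\ell^{1.1}$. For real $T\in[\ell^{0.2},\ell^{0.4}]$ define
$$\mathrm{val}(X)=\frac{2|X|}T-\frac{2e(X)}{T^2},\qquad u(F,X)=\mu|F|+\mathrm{val}(X).$$
Give $(F,X)$ the weight $d^{-|X|}\exp(\Gamma u(F,X))$, and let $Z_T$ be the total weight. Probabilities below are proportional to these weights unless stated otherwise.

*Step 1: The reserve is large.* Keep each node of $X$ with probability $1/T$ and delete one end of every remaining edge. The result is independent and has expected size at least $\mathrm{val}(X)/2$. Hence $\mathrm{val}(X)\le2\gamma n/d$.

There are $\exp(O(\ell n/d))$ choices of $F$. Therefore
$$Z_0:=\sum_{(F,X)}d^{-|X|}\le\exp(O(\ell n/d)),\qquad \ln Z_T\le O(\Gamma n/d).$$

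For a lower bound, take $F=\emptyset$ and put each node of $V'$ in $X$ independently with probability $T/d$. For this sample, the mean of $\mathrm{val}(X)$ is at least $(2|V'|-n)/d$, and $d^{-|X|}\ge T^{-|X|}\Pr[X]$. Jensen's inequality gives
$$\ln Z_T\ge\Gamma\,\frac{2|V'|-n}{d}-\frac{nT\ln T}d\ge(1-o(1))\frac{\Gamma n}d .$$

Return to the Gibbs distribution. Since $Z_0/Z_T=\mathbb E\exp(-\Gamma u)$, Jensen's inequality gives $\mathbb Eu\ge(1-o(1))n/d$. Also $u\le\mu\gamma n/d+2|X|/T$ and $\mu\gamma<1$. Thus, uniformly in $T$,
$$\mathbb E|X|=\Omega(Tn/d).\tag{7}$$

*Step 2: The reserve is almost regular.* Differentiation gives
$$\frac{\partial\ln Z_T}{\partial\ln T}=-\frac{2\Gamma}T\,\mathbb E\sum_{x\in X}\Big(1-\frac{\deg_X(x)}T\Big).$$
The range of $\ln T$ has length tending to infinity, while $0\le\ln Z_T\le O(\Gamma n/d)$. By the mean value theorem, we can fix $T$ such that
$$\mathbb E\sum_{x\in X}\Big(1-\frac{\deg_X(x)}T\Big)=o(Tn/d).\tag{8}$$

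Adding a permissible node $y$ to $X$ multiplies the weight by
$$\frac1d\exp\Big(\frac{2\Gamma}{T^2}\big(T-\deg_X(y)\big)\Big).\tag{9}$$
Call $x\in X$ *heavy* if $\deg_X(x)\ge T+1$. Deleting a specified node from $X$ is an injective map on the configurations whose reserve contains it. By (9), the expected sum of $\deg_X(x)$ over heavy nodes is therefore at most
$$\frac nd\max_{j\ge T+1}\ j\exp\big(-2\ell^{0.3}(j-T)\big)=o(n/d).\tag{10}$$

There are $O(Tn/d)$ nodes in $X$ that are not heavy, and each contributes at least $-1/T$ to the sum in (8). Writing $z_+=\max(z,0)$, we conclude from (8) and (10) that
$$\mathbb E\sum_{x\in X}\Big(1-\frac{\deg_X(x)}T\Big)_+=o(Tn/d).\tag{11}$$

Call $x\in X$ *typical* if neither $x$ nor any of its neighbors in $X$ is heavy, and
$$\sum_{v\in N_X(x)}\Big(1-\frac{\deg_X(v)}T\Big)_+\le\varepsilon T.\tag{12}$$
By (10), the first condition fails for $o(n/d)$ nodes in expectation. A node $v$ with a nonzero term appears in fewer than $T$ of the sums (12). So by (11), the second condition fails for $o(Tn/d)$ nodes in expectation. By (7), the expected number of typical nodes is $\Omega(Tn/d)$.

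*Step 3: Many nodes could join the reserve.* Let $W=W(F,X)$ consist of the nodes $y\notin X$ for which $(F,X\cup\{y\})$ is a configuration in which $y$ is typical. The factor (9) is at most $d^{-1}\exp(2\ell^{0.9})=d^{-1+o(1)}$. Counting pairs of a configuration and a typical node, by deleting that node, gives
$$\mathbb E|W|\ge nd^{-o(1)} .$$
Call a configuration *rich* if $|W|\ge\frac12\mathbb E|W|$. Since $|W|\le n$,
$$\Pr[\text{rich}]\ge d^{-o(1)}.\tag{13}$$

*Step 4: The exchange.* Consider a rich configuration. Every $v\in N_X(W)$ has $\deg_X(v)<T$, because it is not heavy after a neighbor from $W$ is added. Hence $|N_X(W)|=O(Tn/d)$. Apply Proposition 3 to $N_X(W)$ and $W$, with degree bound $T+1$. Fix a resulting set $C$, and put $D=N_X(C)$.

There is no edge between $C$ and $F$, and $|C|\le k$. Thus $(F\cup C,X\setminus D)$ is a configuration. Moreover,
$$\mathrm{val}(X)-\mathrm{val}(X\setminus D)=\frac2T\sum_{v\in D}\Big(1-\frac{\deg_X(v)}T\Big)+\frac{2e(D)}{T^2}.$$
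All terms of the sum are positive. For each $y\in C$, condition (12) in $X\cup\{y\}$ shows that the terms with $v\in N_X(y)$ total at most $\varepsilon T+2$. So the right side is at most $(2\varepsilon+\lambda_0+o(1))|C|$. Since $\mu=\lambda_0+4\varepsilon$, the exchange increases $u$ by at least $\varepsilon|C|$.

The old weight is therefore at most $d^{-|D|}\exp(-\varepsilon\Gamma|C|)$ times the new weight. The old configuration is determined by the new one together with $C$ and $D$. For $k/2\le j\le k$, there are at most $(6n/k)^j=\exp(O(\ell j))$ sets $C$ of size $j$. For each such $C\subseteq V'$,
$$\sum_{D\subseteq N_V(C)}d^{-|D|}\le(1+1/d)^{\ell dj}\le\exp(\ell j).$$
Summing over all new configurations, and using $\Gamma/\ell\to\infty$, we obtain
$$\Pr[\text{rich}]\le\sum_{j\ge1}\exp\big(-(\varepsilon\Gamma-O(\ell))j\big)\le\frac1d .$$
This contradicts (13). ■

## IV. THE MOST ROBUST NETWORKS

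### A. Bus Networks

Take $r$ layers with $N$ *buses* each. Every node independently chooses a uniformly random bus in each layer, and two nodes are adjacent if they share a bus. This is the line graph of a random $r$-uniform hypergraph, a natural extension of the example in [6], [7].

*Proposition 5:* Fix $\varepsilon>0$. Let $1<z<r$, $N=\lceil(1+\varepsilon)rn/d\rceil$ and $1\le k\le N$, where $r$ and $z$ may vary. If
$$2^r(n/k)(k/N)^z\to0,\tag{14}$$
then some bus network has at most $dn/2$ edges and $f_k(G)\le rN/(r-z)$.

*Proof:* The expected number of edges is at most $\binom n2r/N$. By Markov's inequality, the edge bound holds with probability at least $\varepsilon/(1+\varepsilon)$.

Expose the $rj$ choices of a fixed set of $j\le k$ nodes one at a time. Each repeats an earlier choice with conditional probability at most $j/N$. If the set uses fewer than $(r-z)j$ buses, there are more than $zj$ repetitions. The probability that this happens for some set of at most $k$ nodes is at most
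$$\sum_{j=1}^k\Big(\frac{3n}j\,2^r\Big(\frac jN\Big)^z\Big)^j=o(1),$$
because the base is increasing in $j$ and (14) holds.

Take a network that meets the edge bound and has no such set. Different components of a $k$-fragmented set $F$ use disjoint sets of buses. Hence $(r-z)|F|\le rN$. ■

*Proof of Theorem 2:* The lower bound is Proposition 4. For the upper bound, let $r$ attain $\Phi(s)$ and put $z=s+\varepsilon<r$. The quantity in (14) is at most $L^{-\varepsilon+o(1)}$. Proposition 5 gives a network with
$$f_k(G)\le(1+\varepsilon+o(1))\,\frac{r^2}{r-s-\varepsilon}\cdot\frac nd .$$
Now let $\varepsilon\to0$. ■

*Proof of Corollary 1:* If the lower bound failed, we could choose a counterexample with $n\ge2^k$ for each $k$. With $d=n^\delta$, this sequence satisfies (1) for $s=1/(1-\delta)$, contradicting Theorem 2. Sharpness follows from Theorem 2 with $k=\lceil\ln n\rceil$, since $f_k$ is nondecreasing in $k$. ■

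### B. From Component Sizes to Pairwise Connectivity

*Proof of Theorem 1:* Call $F$ *feasible* if $V\setminus F$ is a β-vertex disruptor. We use three facts, each obtained by counting connected pairs.

- Every set of $\lfloor\sqrt\beta\,n\rfloor$ nodes is feasible.
- A $k$-fragmented set $F$ is feasible if $k|F|\le\beta n(n-1)$.
- In a feasible set $F$, at most $\beta n^2/k$ nodes lie in components with more than $k$ nodes.

The last fact gives
$$|F|\le f_k(G)+\beta n^2/k.\tag{15}$$

*Part 1.* Let $s=(b-1)/(b-2)$. Both $k=\lfloor\beta d(n-1)/\Phi(s)\rfloor$ and $k=\lceil\beta dn\ell\rceil$ satisfy (1). With the first choice, Theorem 2 gives a $k$-fragmented set of size at least $(\Phi(s)-o(1))n/d$ in every network. Once trimmed to at most $\Phi(s)n/d$ nodes, it is feasible. With the second choice, the last term of (15) is $o(n/d)$, so Theorem 2 also gives the matching upper bound.

*Part 2.* Take a random graph with edge probability $d/(2n)$, and let $m=\lceil6\ell n/d\rceil$. The graph has at most $dn/2$ edges with probability at least $1/2$. The probability that some two disjoint $m$-sets have no edge between them is at most
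$$\binom nm^2\exp\Big(-\frac{dm^2}{2n}\Big)\le\exp(-\ell m)=o(1).$$
Fix a graph that meets the edge bound and has no such pair.

If an induced subgraph has a component with at least $m$ nodes, then fewer than $m$ of its nodes lie outside that component. Otherwise it has fewer than $3m$ nodes, as grouping its components shows. A component of a feasible set has at most $\sqrt\beta\,n+1$ nodes. Thus, for every β,
$$\lfloor\sqrt\beta\,n\rfloor\le R(n,d,\beta)\le\sqrt\beta\,n+O(\ell n/d).\tag{16}$$
For $b<2$ the error terms are $o(\sqrt\beta\,n)$.

*Part 3, upper bound.* If $q\le256$, use (16). Otherwise apply Proposition 5 with
$$\varepsilon=1,\qquad r=\lceil16\ell/\ln q\rceil,\qquad z=r/2,\qquad k=\lceil\beta dn/r\rceil .$$
Here $r\to\infty$, since $q=d^{o(1)}$. We have $k/N\le\beta d^2/r^2\le q^{-1/2}$ and $n/k\le d^{1+o(1)}$. The quantity in (14) is thus at most $d^{1+o(1)}q^{-r/8}\le d^{-1+o(1)}$. By (15), every feasible set has at most $2N+rn/d=O(rn/d)$ nodes.

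*Part 3, lower bound.* In view of (16), it suffices to find a feasible set of size $\Omega(\ell n/(d\ln q))$. Put $k=\lfloor\beta d(n-1)/\ell\rfloor\ge\ell^2/2$. Let $V'$ be the set of nodes of degree at most $2d$, so $|V'|\ge n/2$. Let $F$ be a largest $k$-fragmented subset of $V'$, and write $|F|=cn/d\ge k$. Subsets of $F$ with at most $\ell n/d$ nodes are feasible, so we may assume $c\le\ell$.

At most $2cn$ edges leave $F$. Hence at least $n/5$ nodes of $V'\setminus F$ have at most $8c$ neighbors in $F$. A uniformly random $(k-1)$-subset $B$ of $F$ contains all the $F$-neighbors of one such node with probability at least
$$\big((k-8c)/|F|\big)^{8c}\ge(4q)^{-8c}.$$
No $B$ can do so for $k$ of these nodes, since exchanging $B$ for them would enlarge $F$. Therefore $(n/5)(4q)^{-8c}<k=nd^{-1+o(1)}$, which gives $c=\Omega(\ell/\ln q)$. ■

## V. CONCLUSION

For large average degree, and under the size conditions of Theorem 1, we have found how many nodes an optimal attack spares in the most robust network. The answer is asymptotically exact at every level $\beta=d^{-b+o(1)}$ with $b\ne2$, and exact up to a constant factor at $b=2$. Random graphs attain it for $b<2$, and bus networks attain it for $b>2$.

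The leading constant at $b=2$ remains undetermined. Our proof also shows only that the attack exists, and it would be useful to find an equally good one in polynomial time.
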